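# The structured condition number of matrix functions associated with a symmetric–definite pencil

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual condition number of $Af(A^{-1}B)$ allows arbitrary perturbations of $A$ and $B$. For real symmetric data with $A$ positive definite, and for real analytic $f$, we compare it in the Frobenius norm with the condition number for real symmetric perturbations. Their ratio is governed by the inertia of two Loewner matrices. It equals 1 for every Kubo–Ando mean and is at most 3 for the logarithm, but it is unbounded for the exponential. For $A(A^{-1}B)^t$, it is bounded over all positive definite pairs if and only if $-3\le t\le 4$. For general $f$, if the relative weight of the two perturbations may vary, the ratio either stays below 23 in all dimensions or is unbounded in a fixed dimension, and we characterize the two cases. The ratio never exceeds $(2\mu(A))^{1/2}$, where $\mu(A)$ is the condition number of $A$, and no smaller exponent is valid for all polynomials $f$.

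## 1 Introduction

Let $\mathcal I$ be an open interval and let $f:\mathcal I\to\mathbb R$ be real analytic. Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $A$ positive definite, and suppose that the eigenvalues $\lambda_1,\dots,\lambda_n$ of the pencil $B-\lambda A$ lie in $\mathcal I$. These assumptions hold throughout. The function
$$
\varphi(A,B):=Af(A^{-1}B)
$$
is then differentiable in a complex neighborhood of $(A,B)$. Examples include the means of Kubo and Ando (1980), and the geodesics $A(A^{-1}B)^t$, the exponential map and the logarithmic map of the manifold of positive definite matrices.

The conditioning of $\varphi$ was studied by Iannazzo (2016) for the geometric mean and by Bini, Fasi and Iannazzo (2025) for general $f$; further algorithms are given by Bini and Iannazzo (2026). The absolute condition number in the first two works is
$$
\|D\varphi(A,B)\|:=\max_{[H\ L]\ne0}\frac{\|D\varphi(A,B)[H,L]\|_F}{\|[H\ L]\|_F},\qquad H,L\in\mathbb C^{n\times n}. \tag{1.1}
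$$
Bini, Fasi and Iannazzo use its relative version as the reference level for errors observed on real symmetric data. When the uncertainty in the data and the backward errors are real and symmetric, however, the relevant quantity is $\|D\varphi(A,B)\|_{\rm sym}$, the same maximum over real symmetric $H$ and $L$. We ask how large the ratio
$$
\rho(A,B):=\frac{\|D\varphi(A,B)\|}{\|D\varphi(A,B)\|_{\rm sym}}\ge1
$$
can be, and for which $f$ it is bounded. The relative condition numbers have the same ratio. We set $\rho=1$ if the derivative vanishes.

Since $A$ and $B$ may be expressed in different units, we also consider the ratio $\rho_\omega$ obtained when perturbations are measured by $\|[\omega^{-1}H\ \ L]\|_F$, for a weight $\omega>0$. Thus $\rho=\rho_1$.

Results for a single matrix suggest that $\rho$ should be close to 1. Symmetry does not change the normwise condition number of the inverse (Rump, 2003), or of a primary function of a symmetric matrix (Davies, 2004); see Arslan, Noferini and Tisseur (2019) for a general framework. The closest work concerns the Lyapunov operator $Z\mapsto NZ+ZN^T$. Byers and Nash (1987) show that its inverse attains its norm at a symmetric matrix when $N$ is stable, though not in general. That the maximizer need not be symmetric was shown by Chen and Tian (2016) for generalized Lyapunov operators, and by Kressner and Vandereycken (2026) for the Lyapunov operator itself. These works ask whether a gap exists. Our concern is its size, which does not appear to have been studied for $\varphi$.

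To state the answer, associate with nodes $\xi_1,\dots,\xi_m\in\mathcal I$ the real symmetric matrices
$$
F^{(1)}_{ij}=f[\xi_i,\xi_j],\qquad F^{(2)}_{ij}=f(\xi_j)-\xi_jf[\xi_i,\xi_j], \tag{1.2}
$$
where the brackets denote divided differences. The first is the Loewner matrix of $f$. For nonzero nodes, the second is the Loewner matrix of the dual function $\widehat f(x)=xf(1/x)$ at the points $1/\xi_i$.

The *index* $\operatorname{ind}F$ of a real symmetric matrix, or of its quadratic form, is the smaller of the numbers of its positive and negative eigenvalues. We write $\operatorname{ind}_0F$ for the index of the form restricted to the *zero-sum* vectors, those with $\sum_iw_i=0$. Let $\kappa(f)$ be the supremum of $\operatorname{ind}_0F^{(p)}$ over $p=1,2$ and all finite lists of nodes in $\mathcal I$.

**Theorem 1.** *Let $\mu(A)=\|A\|\|A^{-1}\|$ be the 2-norm condition number of $A$.*

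*(a) For every $\omega>0$, we have $\rho_\omega(A,B)\le\sqrt{2\mu(A)}$.*

*(b) If both matrices (1.2) at the nodes $\lambda_1,\dots,\lambda_n$ have index at most 1, and $k$ of them are indefinite, then $\rho_\omega(A,B)\le1+2\sqrt k$. For $k=1$, the constant 3 is the smallest that is valid for all such functions and pencils, even when $\omega=1$.*

*(c) If $\kappa(f)\le1$, then $\rho_\omega(A,B)\le11+8\sqrt2<23$ for all orders, pencils and weights. If $\kappa(f)\ge2$, then $\rho_\omega(A,B)$ is unbounded as the pencil and the weight vary, even for a suitable fixed order and spectrum.*

*(d) For every $\theta<1/2$, there are a polynomial $f$ and a family of pencils, of fixed order and spectrum, along which $\rho(A,B)/\mu(A)^\theta\to\infty$.*

Table 1 lists what we obtain for the most common functions, with the unweighted norm of (1.1).

**Table 1.** Upper bounds on $\rho(A,B)$ that are valid for all orders and pencils. Except for the exponential, $\mathcal I=(0,\infty)$.

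| Function | Bound |
|---|---|
| Kubo–Ando means, including $x^t$ for $0\le t\le1$ | $1$ |
| $\log x$, and $x^t$ for $-1\le t\le2$ | $3$ |
| $x^t$ for $-2\le t\le3$ | $1+2\sqrt2$ |
| $x^t$ for $-3\le t\le4$ | $11+8\sqrt2$ |
| $x^t$ for $t<-3$ or $t>4$ | none exists, already for $n=12$ |
| $\exp x$ | none exists, already for $n=22$ |

Section 2 fixes the notation, and Section 3 proves the upper bounds in Theorem 1. Section 4 constructs the pencils that give the lower bounds. Section 5 treats the functions in Table 1, and Section 6 lists what remains open.

## 2 Preliminaries

We write $\langle Z,W\rangle=\operatorname{tr}(Z^*W)$, and denote the 2-norm of a vector or matrix by $\|\cdot\|$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants.

We use three elementary facts about the index. A form that is semidefinite on a subspace of codimension $c$ has index at most $c$. An upper bound on the index is preserved under limits. Finally, repeating a node in (1.2) changes neither $\operatorname{ind}$ nor $\operatorname{ind}_0$, since the form depends only on the total weight given to each distinct node.

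Write
$$
A=XX^T,\qquad B=X\Lambda X^T,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),
$$
with $X$ real. Let $x_i$ and $y_i$ be the columns of $X$ and $Y:=X^{-T}$, and let $P_i:=x_iy_i^T$. Then $\sum_iP_i=I$ and $\mu(Y)=\mu(A)^{1/2}$. For a real symmetric $F$, define
$$
T_F(Z):=\sum_{i,j}F_{ij}P_iZP_j^T=X\bigl(F\circ(Y^TZY)\bigr)X^T, \tag{2.1}
$$
where $\circ$ is the Hadamard product. The next lemma restates the expression for the derivative given by Bini, Fasi and Iannazzo (2025, Sect. 3).

**Lemma 2.** *With the matrices (1.2) at the nodes $\lambda_1,\dots,\lambda_n$,*
$$
D\varphi(A,B)[H,L]=T_{F^{(1)}}(L)+T_{F^{(2)}}(H).
$$

*Proof.* The chain rule and the Daleckiĭ–Kreĭn formula $Df(\Lambda)[Z]=F^{(1)}\circ Z$ (Higham, 2008, Thm. 3.11) give
$$
D\varphi(I,\Lambda)[H,L]=Hf(\Lambda)+F^{(1)}\circ(L-H\Lambda)=F^{(1)}\circ L+F^{(2)}\circ H.
$$
The general case follows because $\varphi$ commutes with congruence by $X$. ∎

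For two operators $T_1,T_2$ of the form (2.1), let $T=[T_1\ T_2]$ be the map $(Z_1,Z_2)\mapsto T_1(Z_1)+T_2(Z_2)$. We denote by $\|T\|$, $\|T\|_{\rm sym}$ and $\|T\|_{\rm skew}$ its norms, induced by the Frobenius norm, on complex, real symmetric and real skew-symmetric pairs. The same notation is used for a single operator. Since $T$ is real and commutes with transposition,
$$
\|T\|=\max\{\|T\|_{\rm sym},\|T\|_{\rm skew}\}, \tag{2.2}
$$
and $\|T\|_{\rm sym}$ is also the norm of $T$ on *complex symmetric* pairs.

A Hermitian matrix is a real symmetric matrix plus $\mathrm i$ times a real skew-symmetric one. Hence complex Hermitian perturbations attain $\|T\|$, and any gap is specific to real perturbations.

With $T_p=T_{F^{(p)}}$, Lemma 2 gives
$$
\rho_\omega(A,B)=\frac{\|[T_1\ \ \omega T_2]\|}{\|[T_1\ \ \omega T_2]\|_{\rm sym}}. \tag{2.3}
$$
Replacing $f$ by $f_\omega(x):=f(x/\omega)$ and $B$ by $\omega B$ divides $T_1$ by $\omega$ and leaves $T_2$ unchanged. Making the function explicit, we obtain
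$$
\rho_\omega(f;A,B)=\rho(f_\omega;A,\omega B). \tag{2.4}
$$

## 3 Structured conditioning

In the lemmas of this section, $F^{(1)}$ and $F^{(2)}$ are arbitrary real symmetric matrices, $T_p=T_{F^{(p)}}$, and $T=[T_1\ T_2]$. The weight in (2.3) can therefore be absorbed into $F^{(2)}$.

Each $F^{(p)}_{ij}$ is an eigenvalue of $T_p$ with symmetric eigenvector $x_ix_j^T+x_jx_i^T$. The bound $\|T_p\|\le\mu(A)\max_{i,j}|F^{(p)}_{ij}|$ of Bini, Fasi and Iannazzo thus gives $\rho\le\sqrt2\,\mu(A)$. Our first lemma halves the exponent and proves Theorem 1(a).

**Lemma 3.** *Let $E_j^{(p)}:=\sum_iF_{ij}^{(p)}P_i$. Then*
$$
\bigl\|[E_j^{(1)}\ E_j^{(2)}]\bigr\|\le\sqrt2\,\|T\|_{\rm sym}\quad(j=1,\dots,n),\qquad \|T\|\le\sqrt{2\mu(A)}\,\|T\|_{\rm sym}.
$$

*Proof.* Let $x=x_j/\|x_j\|$. For real vectors $z_1,z_2$, set $Z_p=z_px^T+xz_p^T$, so that $\|Z_p\|_F\le2\|z_p\|$. Since $P_ix=\delta_{ij}x$,
$$
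T(Z_1,Z_2)=vx^T+xv^T,\qquad v=E_j^{(1)}z_1+E_j^{(2)}z_2.
$$
This matrix has Frobenius norm at least $\sqrt2\|v\|$, which proves the first bound.

Now let $Z_1,Z_2$ be arbitrary and let $W=T(Z_1,Z_2)$. From $P_i^Ty_j=\delta_{ij}y_j$ we get $Wy_j=\sum_pE_j^{(p)}Z_py_j$. Summing the squared norms over $j$ yields
$$
\|WY\|_F^2\le2\|T\|_{\rm sym}^2\bigl(\|Z_1Y\|_F^2+\|Z_2Y\|_F^2\bigr).
$$
The second bound follows from $\mu(Y)^2=\mu(A)$. ∎

The bounds that do not depend on $A$ rest on the next lemma. It replaces a positive semidefinite argument by a complex symmetric one, with phases chosen so that one prescribed term is unchanged.

**Lemma 4.** *Let $G_0,\dots,G_q\in\mathbb R^{n\times n}$ and*
$$
\mathcal T(Z)=\sum_{r=1}^qG_rZG_r^T-G_0ZG_0^T.
$$
*For all Hermitian positive semidefinite $R$ and $S$,*
$$
\langle S,\mathcal T(R)\rangle\ge-\|\mathcal T\|_{\rm sym}\|R\|_F\|S\|_F.
$$
*If $G_0=0$, the left-hand side is nonnegative.*

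*Proof.* Take a singular value decomposition $S^{1/2}G_0R^{1/2}=U\Sigma V^*$, and set
$$
\Phi=R^{1/2}V,\qquad\Psi=S^{1/2}U,\qquad C_r=\Psi^*G_r\Phi.
$$
Then $R=\Phi\Phi^*$, $S=\Psi\Psi^*$, and $C_0=\Sigma$ is real. Define the complex symmetric matrices $R'=\Phi\Phi^T$ and $S'=\Psi\Psi^T$. Since $G_r$ is real,
$$
\langle S,G_rRG_r^T\rangle=\sum_{i,j}|(C_r)_{ij}|^2,\qquad
\langle S',G_rR'G_r^T\rangle=\sum_{i,j}(C_r)_{ij}^2.
$$
The first identity proves the last assertion. The real part of the second sum is at most the first sum, with equality for $r=0$. Therefore
$$
\langle S,\mathcal T(R)\rangle\ge\operatorname{Re}\langle S',\mathcal T(R')\rangle\ge-\|\mathcal T\|_{\rm sym}\|R'\|_F\|S'\|_F.
$$
Finally, the Cauchy–Schwarz inequality gives
$$
\|R'\|_F^2=\operatorname{tr}\bigl(\Phi^*\Phi\,\overline{\Phi^*\Phi}\bigr)\le\|\Phi^*\Phi\|_F^2=\|R\|_F^2,
$$
and likewise $\|S'\|_F\le\|S\|_F$. ∎

We can now prove the bound in Theorem 1(b). The case $k=0$ is the familiar positivity phenomenon behind the result of Byers and Nash for stable matrices.

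**Lemma 5.** *If $F^{(1)}$ and $F^{(2)}$ have index at most 1, and $k$ of them are indefinite, then $\|T\|\le(1+2\sqrt k)\|T\|_{\rm sym}$.*

*Proof.* Changing the sign of $F^{(p)}$ affects neither norm. We may thus write each $F^{(p)}$ as $\sum_{r\ge1}g_rg_r^T-g_0g_0^T$, with real vectors $g_r$, and with $g_0=0$ in the semidefinite case. Then $T_p$ has the form in Lemma 4, with $G_r=\sum_i(g_r)_iP_i$.

Let $K$ be real and skew-symmetric, and let $R$ be the positive part of the Hermitian matrix $\mathrm iK$. Complex conjugation changes the sign of $\mathrm iK$, so its negative part is $\overline R$. Hence
$$
\mathrm iK=R-\overline R,\qquad K^\sharp:=R+\overline R\ \text{ is real symmetric},\qquad
\|K^\sharp\|_F=\|K\|_F=\sqrt2\|R\|_F.
$$

Take real skew-symmetric $K_1,K_2,W$ with $\|K_1\|_F^2+\|K_2\|_F^2=\|W\|_F^2=1$. Write $\mathrm iK_p=R_p-\overline{R_p}$ and $\mathrm iW=S-\overline S$ as above. Inner products of Hermitian matrices are real, and $T_p$ commutes with conjugation, so
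$$
\begin{aligned}
\langle W,T_p(K_p)\rangle&=2\langle S,T_p(R_p)\rangle-2\langle\overline S,T_p(R_p)\rangle,\\
\langle W^\sharp,T_p(K_p^\sharp)\rangle&=2\langle S,T_p(R_p)\rangle+2\langle\overline S,T_p(R_p)\rangle.
\end{aligned}
$$
Subtracting and summing over $p$, we get
$$
\langle W,T(K_1,K_2)\rangle=\langle W^\sharp,T(K_1^\sharp,K_2^\sharp)\rangle-4\sum_p\langle\overline S,T_p(R_p)\rangle.
$$
The first term on the right is at most $\|T\|_{\rm sym}$. By Lemma 4, the quantity $-4\langle\overline S,T_p(R_p)\rangle$ is at most $2\|T\|_{\rm sym}\|K_p\|_F$, and it is nonpositive if $F^{(p)}$ is semidefinite. The Cauchy–Schwarz inequality gives $\|T\|_{\rm skew}\le(1+2\sqrt k)\|T\|_{\rm sym}$, and (2.2) completes the proof. ∎

Since the projectors $P_i$ sum to the identity, it is enough to control the index on zero-sum vectors. This gives the first half of Theorem 1(c).

**Lemma 6.** *If $\operatorname{ind}_0F^{(p)}\le1$ for $p=1,2$, then $\|T\|\le(11+8\sqrt2)\|T\|_{\rm sym}$.*

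*Proof.* Let $\widetilde F^{(p)}_{ij}=(e_i-e_1)^TF^{(p)}(e_j-e_1)$, where the $e_i$ are the coordinate vectors, and let $\widetilde T=[\widetilde T_1\ \widetilde T_2]$ be the corresponding operator. Then $\operatorname{ind}\widetilde F^{(p)}\le1$. From $\sum_iP_i=I$ we obtain
$$
T_p(Z)-\widetilde T_p(Z)=E_1^{(p)}Z+Z\bigl(E_1^{(p)}\bigr)^T-F_{11}^{(p)}Z.
$$
Applying $T$ to pairs of multiples of $x_1x_1^T$ shows that the vector $(F^{(1)}_{11},F^{(2)}_{11})$ has norm at most $\|T\|_{\rm sym}$. Together with Lemma 3, this gives $\|T-\widetilde T\|\le\gamma\|T\|_{\rm sym}$, where $\gamma=1+2\sqrt2$. By Lemma 5,
$$
\|\widetilde T\|\le\gamma\|\widetilde T\|_{\rm sym}\le\gamma(1+\gamma)\|T\|_{\rm sym}.
$$
Thus $\|T\|\le\gamma(2+\gamma)\|T\|_{\rm sym}$, and $\gamma(2+\gamma)=11+8\sqrt2$. ∎

## 4 Graded pencils

The lower bounds come from a diagonal scaling that makes one $2\times2$ corner of each spectral projector dominant. We choose the corners so that their contributions cancel, wholly or in part, on symmetric matrices.

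### 4.1 Background results

Consider the real form of the Pauli basis,
$$
\Gamma_1=\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad
\Gamma_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
\Gamma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
\Gamma_4=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$
For $\varepsilon\in\{0,1\}$, set $\Sigma_\varepsilon=\operatorname{diag}(1,1,-1,-\varepsilon)$ and
$$
\Theta_\varepsilon(Z)=Z+\Gamma_2Z\Gamma_2^T-\Gamma_3Z\Gamma_3^T-\varepsilon\Gamma_4Z\Gamma_4^T.
$$
The orthogonal matrices $\Gamma_2,\Gamma_3,\Gamma_4$ anticommute pairwise. Hence $\Gamma_1,\dots,\Gamma_4$ is an orthogonal basis of eigenvectors of $\Theta_\varepsilon$, with eigenvalues $1-\varepsilon$, $3+\varepsilon$, $\varepsilon-1$ and $1-\varepsilon$. Only $\Gamma_2$ is not symmetric, so
$$
\|\Theta_\varepsilon\|=3+\varepsilon,\qquad\|\Theta_\varepsilon\|_{\rm sym}=1-\varepsilon. \tag{4.1}
$$

If $W$ is a real matrix with four columns and $C_i:=\sum_aW_{ia}\Gamma_a$, then
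$$
W^TFW=c\,\Sigma_\varepsilon\quad\Longrightarrow\quad\sum_{i,j}F_{ij}C_iZC_j^T=c\,\Theta_\varepsilon(Z). \tag{4.2}
$$
On $n\times n$ matrices, let $\widehat\Theta_\varepsilon$ be the operator that applies $\Theta_\varepsilon$ to the trailing $2\times2$ block and places the result in the leading block, with zeros elsewhere. It also has the norms (4.1).

Next, assign to each index $i=1,\dots,n$ a *level* $h_i\in\{0,\dots,\ell+1\}$. Level 0 consists of the first two indices, and level $\ell+1$ of the last two. The *degree* of position $(i,j)$ is $h_j-h_i$. The upper right $2\times2$ block, which we call the *corner*, has degree $\ell+1$, and all other positions have degree at most $\ell$.

Given a matrix $N=X\Lambda X^{-1}$, with $X$ real and $\Lambda$ real diagonal, define for $s\ge1$
$$
D_s=\operatorname{diag}(s^{-h_i}),\qquad A_s=D_sXX^TD_s,\qquad B_s=D_sX\Lambda X^TD_s. \tag{4.3}
$$
These pencils have the spectrum of $N$, and $\mu(A_s)\asymp s^{2\ell+2}$. Their projectors are $D_sP_iD_s^{-1}$, where the $P_i$ are those of $N$, so an entry of degree $d$ is multiplied by $s^d$. Asymptotic statements about these pencils refer to $s\to\infty$.

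### 4.2 Pencils with three levels

One intermediate level is enough to prescribe the corners freely, subject only to their sum being zero.

**Lemma 7.** *Let $\xi_0,\dots,\xi_m$ be distinct real numbers, and let $W\in\mathbb R^{(m+1)\times4}$ have zero-sum columns. There is a family (4.3) of order $2m+4$, with spectrum $\{\xi_0,\dots,\xi_m\}$ and $\mu(A_s)\asymp s^4$, that has the following property. If $F$ is real symmetric and $W^TFW=c\,\Sigma_\varepsilon$, then*
$$
T_F=c\,s^4\,\widehat\Theta_\varepsilon+O(s^3),
$$
*where in $T_F$ the rows and columns of $F$ are repeated according to the multiplicities of the eigenvalues.*

*Proof.* Let $C_0,\dots,C_m$ be as in (4.2), so that $\sum_iC_i=0$. Use three levels, of sizes $2$, $2m$ and $2$. For $i=1,\dots,m$, define
$$
\Pi_i=\begin{bmatrix}C_i\\ e_i\otimes I_2\\0\end{bmatrix}
\begin{bmatrix}0&e_i^T\otimes I_2&I_2\end{bmatrix},\qquad e_i\in\mathbb R^m,
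$$
and let $\Pi_0=I-\sum_{i\ge1}\Pi_i$. For $i,j=0,\dots,m$, we have $\Pi_i\Pi_j=\delta_{ij}\Pi_i\,$, and the corner of $\Pi_i$ is $C_i$. Thus $N=\sum_i\xi_i\Pi_i$ is diagonalizable over $\mathbb R$, with spectral projectors $\Pi_i$. For the family (4.3),
$$
T_F(Z)=\sum_{i,j=0}^mF_{ij}\,(D_s\Pi_iD_s^{-1})\,Z\,(D_s\Pi_jD_s^{-1})^T.
$$
The corner of $D_s\Pi_iD_s^{-1}$ is $s^2C_i$, and its other entries are $O(s)$. The claim follows from (4.2). ∎

*Proof of the second half of Theorem 1(c).* If $\kappa(f)\ge2$, there are distinct nodes, an index $p$, and a matrix $W$ with zero-sum columns such that $W^TF^{(p)}W=\Sigma_1$. Lemma 7 and (4.1) give $\|T_p\|\asymp s^4$ and $\|T_p\|_{\rm sym}=O(s^3)$. For each large $s$, the latter norm is nonzero by Lemma 3. By (2.3), $\rho_\omega(A_s,B_s)$ tends to $\|T_p\|/\|T_p\|_{\rm sym}$ as $\omega\to0$ if $p=1$, and as $\omega\to\infty$ if $p=2$. This limit is unbounded in $s$. ∎

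*Proof of the optimality in Theorem 1(b).* On $(1,\infty)$, let
$$
f(x)=\frac x{x+1}+\frac x{x+2}+\frac x{x-1}.
$$
Take four distinct nodes, and let $u_t$ and $v_t$ have entries $1/(\xi_i+t)$ and $\xi_i/(\xi_i+t)$. A direct computation gives
$$
F^{(1)}=u_1u_1^T+2u_2u_2^T-u_{-1}u_{-1}^T,\qquad
F^{(2)}=v_1v_1^T+v_2v_2^T+v_{-1}v_{-1}^T.
$$
The vectors $u_1,u_2,u_{-1}$ and $(1,1,1,1)^T$ are linearly independent, because a nonzero polynomial of degree at most 3 cannot vanish at four points. Hence $k=1$. Moreover, there is a $W$ with zero-sum columns, the last of them zero, such that $W^TF^{(1)}W=\Sigma_0$.

Lemma 7 and (4.1) give $\|T_1\|/\|T_1\|_{\rm sym}\to3$. Taking $s$ large and then $\omega$ small, we obtain values of $\rho_\omega$ arbitrarily close to 3. By (2.4), these are values of $\rho$ for the functions $f_\omega$, whose matrices (1.2) at the scaled eigenvalues have the same inertia. ∎

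### 4.3 Pencils with many levels

The gap guaranteed by three levels is of order $\mu(A)^{1/4}$. To approach $\mu(A)^{1/2}$, we lengthen the middle part and choose $f$ so that the terms of intermediate degree vanish. The next result implies Theorem 1(d).

**Theorem 8.** *Let $\ell\ge2$, $\chi(z)=z(z-1)\cdots(z-\ell+1)$, and $f(z)=z^3\chi(z)^3$. There is a family (4.3) of order $8\ell+4$ such that*
$$
\mu(A_s)\asymp s^{2\ell+2},\qquad\|D\varphi(A_s,B_s)\|\asymp s^{2\ell+2},\qquad
\|D\varphi(A_s,B_s)\|_{\rm sym}=O(s^{\ell+3}).
$$
*In particular, $\rho(A_s,B_s)\ge c\,\mu(A_s)^{1/2-1/(\ell+1)}$ for some $c>0$.*

*Proof.* We construct $N$, compute its resolvent, and then evaluate the derivative by Cauchy's formula.

*The matrix.* Choose distinct nonzero real numbers $\tau_1,\dots,\tau_4$, so small that each $\chi_a:=\chi-\tau_a$ has $\ell$ distinct real roots $\gamma_{a1},\dots,\gamma_{a\ell}$. These roots are nonzero, since $\chi_a(0)=-\tau_a$. Let $N_a$ be the upper bidiagonal matrix with these roots on the diagonal and ones on the superdiagonal.

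The $4\times4$ matrix with entries
$$
Q_{ab}=\tau_a^3+\tau_a^2\tau_b+\tau_a\tau_b^2+\tau_b^3
$$
is congruent, through a Vandermonde matrix, to the matrix with ones on the antidiagonal and zeros elsewhere. It is therefore congruent to $\Sigma_1$. By (4.2), there are real $2\times2$ matrices $C_a$ such that
$$
\sum_{a,b}Q_{ab}C_aZC_b^T=\Theta_1(Z). \tag{4.4}
$$

Set $M=\bigoplus_{a=1}^4N_a\otimes I_2$ and $U=[\tau_1e_1^T\otimes C_1\ \cdots\ \tau_4e_1^T\otimes C_4]$. Let $V$ consist of four stacked copies of $e_\ell\otimes I_2$, where $e_1,e_\ell\in\mathbb R^\ell$. Define
$$
N=\begin{bmatrix}0&U&UM^{-1}V\\0&M&V\\0&0&0\end{bmatrix}
=\begin{bmatrix}UM^{-1}\\I\\0\end{bmatrix}M\begin{bmatrix}0&I&M^{-1}V\end{bmatrix}.
$$
The last factor is a left inverse of the first. Thus $N$ is similar to $M\oplus0$ and is diagonalizable over $\mathbb R$. Give level $j$ to the indices in the $j$th diagonal block of each $N_a\otimes I_2$, and form (4.3).

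*The resolvent.* Let $R(z)=(zI-N)^{-1}$ and $R_M=(zI-M)^{-1}$. Then
$$
R(z)=\begin{bmatrix}z^{-1}I&z^{-1}UR_M&z^{-2}(UM^{-1}V+UR_MV)\\0&R_M&z^{-1}R_MV\\0&0&z^{-1}I\end{bmatrix}.
$$
For $i\le j$, the $(i,j)$ entry of $(zI-N_a)^{-1}$ is $\prod_{r=i}^j(z-\gamma_{ar})^{-1}$. It follows that every nonzero entry of $R(z)$ outside the corner lies in a position of some degree $d\in\{0,\dots,\ell\}$, and has the form
$$
\frac{\pi(z)}{z\chi_a(z)},\qquad\pi\text{ a polynomial with }\deg\pi\le\ell-d. \tag{4.5}
$$
Moreover, $UR_MV=\sum_a\tau_aC_a/\chi_a$, and setting $z=0$ gives $UM^{-1}V=\sum_aC_a$. The corner of $R(z)$ is therefore
$$
\sum_aC_a\,\frac{\chi(z)}{z^2\chi_a(z)}. \tag{4.6}
$$

*Two integrals.* All integrals below are over a large positively oriented circle. For $r\ge2$, polynomial division gives
$$
\frac{y^r}{(y-\tau_a)(y-\tau_b)}=q_r(y)+O(y^{-1})\qquad(y\to\infty),
$$
where $q_r$ is a polynomial and $q_5(0)=Q_{ab}$. Substituting $y=\chi(z)$ turns the remainder into $O(z^{-\ell})$. Since $\chi(0)=0$, we obtain
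$$
\oint g\,\frac{\chi^r}{\chi_a\chi_b}\,dz=0,\qquad
\frac1{2\pi\mathrm i}\oint\frac{\chi^5}{z\chi_a\chi_b}\,dz=Q_{ab}, \tag{4.7}
$$
for every polynomial $g$ with $\deg g\le\ell-2$.

*The derivative.* Let $R_s=D_sRD_s^{-1}$ and $N_s=D_sND_s^{-1}$. For $\nu=0,1$, put
$$
J_\nu(Z)=\frac1{2\pi\mathrm i}\oint z^\nu f(z)R_s(z)ZR_s(z)^T\,dz.
$$
The divided difference of $zf(z)$ at $(x,y)$ is $f(x)+yf[x,y]$. Hence Cauchy's formula and (1.2) give
$$
T_1=J_0,\qquad T_2(Z)=f(N_s)Z+Zf(N_s)^T-J_1(Z). \tag{4.8}
$$
Each coefficient of $J_\nu$ involves a product of two entries of $R$. If their positions have degrees $d$ and $d'$, the coefficient carries the factor $s^{d+d'}$. There are three cases.

1. Neither entry is in the corner. By (4.5), the integrand is $g\chi^3/(\chi_a\chi_b)$ with $\deg g\le\nu+1+2\ell-d-d'$. By (4.7), the integral vanishes unless $d+d'\le\ell+\nu+2$.

2. One entry is in the corner, say $d'=\ell+1$. By (4.5) and (4.6), the integrand is a combination of terms $g\chi^4/(\chi_a\chi_b)$ with $\deg g\le\nu+\ell-d$. The integral vanishes unless $d\le\nu+1$, that is, unless $d+d'\le\ell+\nu+2$.

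3. Both entries are in the corner. The integrand is a combination of terms $z^{\nu-1}\chi^5/(\chi_a\chi_b)$. For $\nu=1$, the integral vanishes because $\ell\ge2$. For $\nu=0$, equations (4.7) and (4.4) show that these coefficients form the operator $s^{2\ell+2}\widehat\Theta_1$.

Since $f(N_s)=D_sf(N)D_s^{-1}=O(s^{\ell+1})$, equation (4.8) yields
$$
T_1=s^{2\ell+2}\widehat\Theta_1+O(s^{\ell+2}),\qquad T_2=O(s^{\ell+3}).
$$
The result follows from (4.1). ∎

## 5 Means, powers, logarithm and exponential

The results of this section concern the unweighted ratio $\rho$. We begin with the Loewner matrices of powers. Their conditional definiteness and inertia were studied by Bhatia and Sano (2009) and by Bhatia, Friedland and Jain (2016). We prove the statements we need directly, as they involve negative exponents and the restriction to zero-sum vectors.

**Lemma 9.** *Let $F$ be the Loewner matrix of $x^t$ at positive nodes. Then:*

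*(a) $F$ is semidefinite for $|t|\le1$, and positive semidefinite for $0\le t\le1$;*

*(b) $\operatorname{ind}F\le1$ for $|t|\le3$;*

*(c) $\operatorname{ind}_0F\le1$ for $-3\le t\le5$;*

*(d) for $t<-3$, there are five nodes at which $\operatorname{ind}_0F=2$.*

*Proof.* For a real vector $w$, let $r(x)=\sum_iw_i/(x+\xi_i)$. Cauchy's formula gives $w^TFw=\frac1{2\pi\mathrm i}\oint z^tr(-z)^2dz$, on a contour around the nodes in the right half-plane. Suppose that $r(x)=O(x^{-a})$ at infinity and $r(x)=O(x^b)$ at zero. For $-1-2b<t<2a-1$, the contour can be deformed onto the negative real axis, so that
$$
w^TFw=\frac{\sin\pi t}{\pi}\int_0^\infty x^tr(x)^2\,dx.
$$
The form is therefore semidefinite on the subspace of such vectors.

Every $w$ satisfies the assumptions with $(a,b)=(1,0)$. Increasing $a$ or $b$ by one imposes one linear condition, and $a=2$ corresponds to the zero-sum vectors. For $t$ in the interior of the stated intervals, (a) follows from the choice $(1,0)$, (b) from $(2,0)$ and $(1,1)$, and (c) from $(3,0)$ and $(2,1)$. The endpoints follow by continuity. Part (d) is proved in the Appendix. ∎

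**Theorem 10.** *Let $A$ and $B$ be real symmetric positive definite.*

*(a) If $\varphi$ is a Kubo–Ando mean, then $\rho(A,B)=1$.*

*(b) If $f(x)=\log x$, then $\rho(A,B)\le3$.*

*(c) If $f(x)=x^t$ with $-3\le t\le4$, then the bounds in Table 1 hold. For every other real $t$, the ratio $\rho$ is unbounded on positive definite pairs of order 12.*

*Proof.* For a Kubo–Ando mean, both $f$ and $\widehat f$ are operator monotone on $(0,\infty)$ (Kubo and Ando, 1980). Such functions are real analytic and have positive semidefinite Loewner matrices (Löwner, 1934). Thus Theorem 1(b) applies with $k=0$.

For the logarithm, note that
$$
\log x=\lim_{t\downarrow0}\frac{x^t-1}t,\qquad\widehat f(x)=-x\log x=\lim_{t\uparrow1}\frac{x^t-x}{1-t},
$$
with convergence of the derivatives. The Loewner form of the function $x$ vanishes on zero-sum vectors. By Lemma 9(a), $F^{(1)}$ is positive semidefinite, and $F^{(2)}$ is positive semidefinite on zero-sum vectors. Theorem 1(b) applies with $k\le1$.

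For $f(x)=x^t$, the dual function is $x^{1-t}$. Applying Lemma 9(a)–(c) to both exponents, and then Theorem 1(b) and (c), gives the bounds in Table 1. If $t<-3$ or $t>4$, one of the two exponents is less than $-3$. By Lemma 9(d) and the construction in Section 4.2 with $m=4$, the ratio $\rho_\omega$ is unbounded on positive definite pairs of order 12. Since $f_\omega$ is a multiple of $f$, equation (2.4) gives $\rho_\omega(A,B)=\rho(A,\omega B)$, so $\rho$ is unbounded too. ∎

For the exponential, both parts of the derivative can be made to cancel at once, on a fixed spectrum.

**Theorem 11.** *Let $f(x)=e^x$, and let $\xi_0,\dots,\xi_9$ be distinct real numbers placed symmetrically about a point $\sigma$. There is a family of pencils of order 22 with this spectrum such that $\mu(A_s)\to\infty$ and*
$$
\|D\varphi(A_s,B_s)\|\asymp\mu(A_s),\qquad\|D\varphi(A_s,B_s)\|_{\rm sym}=O\bigl(\mu(A_s)^{3/4}\bigr).
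$$

*Proof.* Let $\eta_i=\xi_i-\sigma$. For $w\in\mathbb R^{10}$, set $g_w(x)=\sum_iw_ie^{\xi_i/2}e^{\eta_ix}$. The map $w\mapsto g_w$ is injective. Its range is the direct sum of a space of even functions and a space of odd functions, each of dimension five. Since
$$
f[\xi_i,\xi_j]=e^{(\xi_i+\xi_j)/2}\int_{-1/2}^{1/2}e^{(\eta_i-\eta_j)x}\,dx,
$$
all zero-sum vectors $v$ and $w$ satisfy
$$
v^TF^{(1)}w=\int_{-1/2}^{1/2}g_v(x)g_w(-x)\,dx,\qquad
v^TGw=-\int_{-1/2}^{1/2}g_v(x)g_w'(-x)\,dx,
$$
where $G=F^{(2)}+\sigma F^{(1)}$. The first integral vanishes when $g_v$ and $g_w$ have opposite parity, and the second when they have the same parity.

Choose zero-sum vectors $w_1,w_2$ whose functions are even and orthonormal in $L^2(-1/2,1/2)$. Among the vectors $w$ with $g_w$ odd, the three conditions
$$
\sum_iw_i=0,\qquad w_1^TGw=w_2^TGw=0
$$
leave a space of dimension at least two. Choose $w_3,w_4$ in this space with orthonormal functions. Then $W=[w_1\ w_2\ w_3\ w_4]$ satisfies $W^TF^{(1)}W=\Sigma_1$ and $W^TGW=0$, so that $W^TF^{(2)}W=-\sigma\Sigma_1$. Lemma 7 with $m=9$ gives
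$$
[T_1\ \ T_2]=s^4\,[\widehat\Theta_1\ \ {-\sigma}\widehat\Theta_1]+O(s^3),\qquad\mu(A_s)\asymp s^4,
$$
and (4.1) completes the proof. ∎

The spectrum in Theorem 11 may lie in any prescribed open interval. In particular, $B_s$ may be positive definite, and the gap does not require large eigenvalues.

## 6 Conclusions

For Kubo–Ando means, the logarithm, and the powers $x^t$ with $-3\le t\le4$, the unstructured condition number describes the sensitivity to real symmetric perturbations up to an absolute constant. For the exponential and the remaining powers, it can overstate that sensitivity by an arbitrarily large factor. For these functions, an error comparable to the unit roundoff times the unstructured condition number can be far larger than small symmetric perturbations of the data would explain.

Three questions are left open. First, we have not shown that $1+2\sqrt2$ and $11+8\sqrt2$ are optimal, and the best constant for the logarithm may be smaller than 3. Second, the condition $\kappa(f)\le1$ is necessary for a bound that is uniform in the weight, but we have no necessary and sufficient condition for a general $f$ at one fixed weight. Third, the exponent of $\mu(A)$ in the worst-case gap for the exponential is known only to lie between $1/4$ and $1/2$.

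## Appendix

We prove Lemma 9(d). Let $f(x)=x^t$ with $t<-3$, and take distinct positive nodes $\xi_0,\dots,\xi_4$. For $j=1,\dots,4$, let $w_j\in\mathbb R^5$ be the vector of coefficients of the divided difference on $\xi_0,\dots,\xi_j$. These vectors form a basis of the zero-sum vectors. As the nodes tend to 1,
$$
w_j^TFw_k=f[\xi_0,\dots,\xi_j,\xi_0,\dots,\xi_k]\longrightarrow\binom t{j+k+1}.
$$
It is enough to show that the limiting $4\times4$ matrix has two positive and two negative eigenvalues.

For a partition $\alpha$ with conjugate $\alpha'$, the hook-content formula (Macdonald, 1995, Sect. I.3, Example 4) states that
$$
\det\left[\binom t{\alpha_i'-i+j}\right]=\prod_{(i,j)\in\alpha}\frac{t+j-i}{h(i,j)},
$$
where the hook lengths $h(i,j)$ are positive integers. Take for $\alpha$ the rectangle with $m+2$ rows and $m$ columns, and reverse the rows of the determinant. This gives
$$
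\det\left[\binom t{j+k+1}\right]_{j,k=1}^m=(-1)^{m(m-1)/2}\prod_{i=1}^{m+2}\prod_{j=1}^m\frac{t+j-i}{h(i,j)}.
$$
For $m\le4$ and $t<-3$, all $m(m+2)$ factors are negative. The four leading principal minors thus have signs $-,-,+,+$. The pivots of the $LDL^T$ factorization have signs $-,+,-,+$, as required. ∎
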